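\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{A Short Proof of Wilks' Theorem for Weighted Jackknife Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted jackknife empirical likelihood (WJEL) provides confidence regions for
parameters defined by non-smooth estimating equations of $U$-statistic type. Its
calibration rests on a Wilks theorem of Sang, Dang and Zhao, who derive it through
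nine lemmas. We give a self-contained proof from three elementary lemmas, for kernels
of any degree, with or without nuisance parameters. Two explicit bounds on the
likelihood ratio replace the analysis of the Lagrange multiplier, and random
subsampling takes care of the unequal weights. The proof also shows that the original
statement omits a condition: the largest weight should be $o(n^{-1/2})$. Under the
original hypotheses, including a rank condition that the original proof uses tacitly,
this condition is necessary and sufficient for the chi-square limit.

\medskip
\noindent{\bf Keywords:} Weighted jackknife empirical likelihood; Wilks' theorem;
$U$-statistic; Nuisance parameter; Subsampling
\end{abstract}

\section{Introduction}

Empirical likelihood (EL), due to Owen (\cite{Owen88}, \cite{Owen90}), yields
likelihood ratio confidence regions without a parametric model. For $U$-statistics
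its constraints are nonlinear, and Jing, Yuan and Zhou (\cite{JYZ}) restored
linearity by applying EL to jackknife pseudo-values. Li, Xu and Zhou (\cite{LXZ})
carried this jackknife empirical likelihood (JEL) over to non-smooth estimating
equations with nuisance parameters, and Peng and Tan (\cite{PT}) treated vector
$U$-statistics. For ordinary EL with non-smooth constraints, see Molanes Lopez, Van
Keilegom and Veraverbeke (\cite{MVV}) and Peng and Schick (\cite{PS18}).

To limit the effect of outliers, Glenn and Zhao (\cite{GZ}) and Jiang {\em et al.}
(\cite{Jiang}) gave unequal weights to the terms of the log-likelihood. Sang, Dang and
Zhao (\cite{SDZ}) did the same for JEL. Their main result, Theorems 2.1 and 2.2 of
\cite{SDZ}, says that for deterministic weights the weighted JEL (WJEL) ratio and its
profile version converge to multiples of chi-square variables. Their proof, the only
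one we know of, is written out for kernels of degree two. It establishes a convex hull
property, compares the Lagrange multiplier with a population multiplier, and expands
the criterion three times. It also draws on lemmas from \cite{JYZ}, \cite{LXZ} and
\cite{Jiang} and on general theorems about $M$-estimators.

In this paper, we prove both theorems in three steps. First, one explicit probability
vector and Jensen's inequality trap the WJEL ratio near a quadratic form. No
multiplier equation is solved and no convex hull argument is needed. Second, a single
variance bound controls the pseudo-values at the true parameter. Third, to move the
nuisance parameter, we recover weighted sums of pseudo-values from ordinary
$U$-statistics of random subsamples. Profiling is then a least squares problem. The
only limit theorem we quote is that of Lindeberg and Feller.

Two points in \cite{SDZ} need repair along the way. The theorems as printed are false
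when one weight is of order $n^{-1/2}$, and we determine exactly which weights are
allowed. Also, the proof of Lemma 6.5 there applies the equicontinuity assumption
separately to the two terms of a pseudo-value. This multiplies the error by $n$ and
gives $o_p(n^{-1/2}+n\|\beta-\beta_0\|)$, whereas $o_p(n^{-1/2}+\|\beta-\beta_0\|)$
is needed. Our third step proves the needed bound, from a weaker equicontinuity
assumption.

Several of our ingredients are known. For equal weights, the closest result to the
first step is Lemma 5.2 of Peng and Schick (\cite{PS13}), a deterministic inequality
obtained from a convex hull criterion and estimates of the multiplier. Our probability
vector is that of Euclidean likelihood (Owen \cite{Owen01}). Duchi, Glynn and Namkoong
(\cite{DGN}) and Namkoong (\cite{Nam}) also avoid the multiplier, for equal weights, by
working directly with the probabilities. The second step uses the projection of
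Hoeffding (\cite{Hoe}), applied to the jackknife by Arvesen (\cite{Arv}). The third
uses a moment comparison of Paley--Zygmund type (see de la Pe\~na and Gin\'e
\cite{dlPG}). It serves the same purpose as the multiplier inequalities of Han
(\cite{Han}), but starts from convergence in probability. Finally, bounding the
estimating function by means of a trial multiplier follows Newey and Smith
(\cite{NS}), and the reduction to least squares follows Pakes and Pollard (\cite{PP}).

Section 2 states the theorems and discusses the condition on the weights. Section 3
concludes. The regularity conditions and all proofs are in the Appendix.

\section{Methodology}

\subsection{Pseudo-values for $U$-structure equations}

Let $X_1,\dots,X_n$ be independent with common distribution $F$. Let
$H(x_1,\dots,x_k;\theta)\in\mathbb R^r$ be symmetric in the $x$'s, with mean zero at
the true value $\theta_0$ of $\theta\in\mathbb R^r$. Put
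\[
W_n(\theta)=\binom nk^{-1}\sum_I H(X_I;\theta),\qquad
\hat V_i(\theta)=nW_n(\theta)-(n-1)W_{n-1}^{(-i)}(\theta).
\]
Here $I$ runs over the $k$-element subsets of $\{1,\dots,n\}$, $X_I=(X_i)_{i\in I}$,
and $W_{n-1}^{(-i)}$ is the same $U$-statistic computed without $X_i$. We also write
\[
g(x)=k\,\E H(x,X_2,\dots,X_k;\theta_0),\qquad \Sigma=\E\, g(X_1)g(X_1)^T .
\]

\subsection{Wilks' theorems for weighted JEL}

Fix deterministic weights $\omega_{ni}>0$ with $\sum_i\omega_{ni}=1$. Set
$c_n=\sum_i n\omega_{ni}^2$ and $c=\lim c_n$.

\begin{definition}[\cite{SDZ}]
The WJEL log-likelihood ratio is
\begin{equation}\label{ratio}
l(\theta)=2n\inf\Big\{\sum_{i=1}^n\omega_{ni}\log\frac{\omega_{ni}}{p_i}:\
p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\hat V_i(\theta)=0\Big\},
\end{equation}
with $\inf\emptyset=\infty$.
\end{definition}

This is $-2$ times the logarithm of the ratio of the constrained to the unconstrained
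maximum of $\prod_ip_i^{n\omega_{ni}}$. We shall compare it with the squared length of
\[
T_n=\sqrt n\sum_{i=1}^n\omega_{ni}\,\Sigma^{-1/2}g(X_i).
\]
The usual negligibility condition for this sum of independent vectors is
\begin{equation}\label{small}
\sqrt n\,\max_{i\le n}\omega_{ni}\to0 .
\end{equation}

\begin{theorem}\label{full}
Under conditions {\bf A1} and {\bf A2} of the Appendix,
$l(\theta_0)=\|T_n\|^2+o_p(1)$. If \eqref{small} holds, then
\[
l(\theta_0)\dto c\chi^2_r\qquad\text{and}\qquad l(\theta_0)/c_n\dto\chi^2_r .
\]
\end{theorem}

Now let $\theta=(\alpha,\beta)$, where $\alpha\in\mathbb R^p$ is of interest,
$\beta\in\mathbb R^q$ is a nuisance parameter, $p\ge1$ and $p+q=r$. The profile ratio
is
\[
l(\alpha_0)=l(\alpha_0,\tilde\beta)=\min_\beta l(\alpha_0,\beta).
\]
Let $D$ be the derivative of $\tau(\beta)=\E H(X_1,\dots,X_k;\alpha_0,\beta)$ at
$\beta_0$. Let $B$ be a $p\times r$ matrix whose rows are orthonormal and orthogonal
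to the columns of $\Sigma^{-1/2}D$.

\begin{theorem}\label{profile}
Under conditions {\bf A1--A6} of the Appendix, $l(\alpha_0)=\|BT_n\|^2+o_p(1)$. If
\eqref{small} holds, then
\[
l(\alpha_0)\dto c\chi^2_p\qquad\text{and}\qquad l(\alpha_0)/c_n\dto\chi^2_p .
\]
\end{theorem}

\subsection{The condition on the weights}

Condition \eqref{small} holds, for instance, when the numbers $n\omega_{ni}$ are
bounded. It is not stated in \cite{SDZ}, and it does not follow from $c_n\to c$.

\begin{example}[One large weight]\label{counter}
Let $X_i=\pm1$ with equal probabilities and $H(x_1,x_2;\theta)=(x_1+x_2)/2-\theta$ for
$|\theta|\le1$, so that $\theta_0=0$ and $g(x)=x$. Take $\omega_{n1}=n^{-1/2}$ and the
other weights equal. The conditions of \cite{SDZ} hold with $c=2$. By the expansion in
Theorem \ref{full}, $l(0)\dto(X_1+G)^2$, where $G$ is standard normal and independent
of $X_1$. This limit has second moment $1+6+3=10$, whereas $2\chi_1^2$ has second
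moment $12$.
\end{example}

For bounded kernels, which condition C1 of \cite{SDZ} requires, every violation of
\eqref{small} destroys the limit.

\begin{theorem}\label{necessary}
Let $H(\cdot\,;\theta_0)$ be bounded. Under {\bf A1} and {\bf A2}, the convergence
$l(\theta_0)\dto c\chi_r^2$ implies \eqref{small}. Under {\bf A1--A6}, so does
$l(\alpha_0)\dto c\chi_p^2$.
\end{theorem}

Thus, in that setting, adding \eqref{small} removes only cases in which the conclusion
is false. Theorem \ref{necessary} is not used in the proofs of Theorems \ref{full} and
\ref{profile}.

\section{Conclusion}

Up to $o_p(1)$, the WJEL ratio and its profile version are squared lengths of weighted
sums of independent vectors. Both Wilks theorems follow from this, and so does the
exact condition on the weights for bounded kernels. Two questions are not addressed
here:
\begin{itemize}
\item As in the theorems of \cite{SDZ} (see Remark 2.5 there), the weights are
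deterministic. Weights computed from the sample depth need a separate analysis.
\item For unbounded kernels, Theorem \ref{full} shows that \eqref{small} is
sufficient. We have not examined its necessity in that case.
\end{itemize}

\section{Appendix}

Throughout, $n\ge2k$, and $C$ denotes constants that do not depend on $n$. We use the
following notation.
\begin{enumerate}
\item $\omega_i=\omega_{ni}$, $\omega=(\omega_1,\dots,\omega_n)$ and
$u=(1/n,\dots,1/n)$.
\item $\bar V(\theta)=\sum_i\omega_i\hat V_i(\theta)$ and
$S(\theta)=\sum_i\omega_i\hat V_i(\theta)\hat V_i(\theta)^T$. In $W_n$, $\hat V_i$,
$\bar V$ and $S$, an argument $\beta$ stands for $(\alpha_0,\beta)$.
\item For a symmetric kernel $f$ of degree $k$, $W[f]$ is its $U$-statistic, $V_i[f]$
are its pseudo-values, and $U_i[f]=\binom{n-1}{k-1}^{-1}\sum_{I\ni i}f(X_I)$.
\end{enumerate}
Separating the sets $I$ that contain $i$ from the others gives
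$nW=kU_i+(n-k)W^{(-i)}$. Hence
\begin{equation}\label{identity}
V_i[f]=W[f]+\kappa\,(U_i[f]-W[f]),\qquad W[f]=\frac1n\sum_iU_i[f],\qquad
\kappa=\frac{k(n-1)}{n-k}\in[1,2k].
\end{equation}
In particular, a bounded kernel has pseudo-values bounded uniformly in $n$ and $i$.

The regularity conditions are as follows.

\medskip
\noindent({\bf A1}) $H(X_1,\dots,X_k;\theta_0)$ has mean zero and finite second
moment, and $\Sigma$ is positive definite.

\noindent({\bf A2}) The weights are deterministic, positive and sum to one, and
$c_n\to c<\infty$.

\noindent({\bf A3}) $H(x_1,\dots,x_k;\alpha_0,\beta)$ is a bounded measurable function
of $(x_1,\dots,x_k,\beta)$.

\noindent({\bf A4}) $\tau$ is defined near $\beta_0$ and differentiable at $\beta_0$,
and $D$ has rank $q$.

\noindent({\bf A5}) $\tilde\beta\pto\beta_0$.

\noindent({\bf A6}) $\Delta_n(\delta_n)\pto0$ for every sequence $\delta_n\to0$, where
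\[
\Delta_n(\delta)=\sup_{\|\beta-\beta_0\|\le\delta}
\frac{\|W_n(\beta)-W_n(\beta_0)-\tau(\beta)\|}{n^{-1}+\|\beta-\beta_0\|}.
\]
As in \cite{SDZ}, $\tilde\beta$ and this supremum are taken to be measurable.

\begin{remark}
In terms of conditions C0--C6 of \cite{SDZ}, {\bf A1} follows from C0, C1 and C4. It
also admits unbounded kernels, as Remark 6.1 there does when no nuisance parameter is
present. {\bf A2}, {\bf A3} and {\bf A5} are C6, C1 and C3. The differentiability in
{\bf A4} is part of C2. {\bf A6} is weaker than C5, which has $n^{-3/2}$ in place of
$n^{-1}$. The rank condition is not listed in \cite{SDZ}, but it is assumed in Lemma
6.9 and in the final proof there, both of which invert $D^T\Sigma^{-1}D$.
\end{remark}

The first lemma is deterministic. We fix $\theta$ and drop it from the notation.

\begin{lemma}\label{sandwich}
(i) Suppose that $S$ is invertible. Put $Q=\bar V^TS^{-1}\bar V$,
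$y_i=\bar V^TS^{-1}\hat V_i$ and $\eta=\max_i|y_i|$. If $\eta\le1/2$, then
$|l-nQ|\le2\eta\, nQ$.

(ii) If $\max_i\|\hat V_i\|\le K$, then $l\ge n\|\bar V\|^2/(2K^2)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\lambda$ be any vector with $1+\lambda^T\hat V_i>0$ for all $i$. If $(p_i)$
satisfies the constraints in \eqref{ratio}, Jensen's inequality gives
\[
\sum_i\omega_i\log\frac{p_i(1+\lambda^T\hat V_i)}{\omega_i}
\le\log\sum_ip_i(1+\lambda^T\hat V_i)=0 .
\]
Therefore
\begin{equation}\label{dual}
\frac l{2n}\ge\sum_i\omega_i\log(1+\lambda^T\hat V_i).
\end{equation}
For (ii), take $\lambda=\bar V/(2K^2)$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

For (i), note that $\sum_i\omega_iy_i\hat V_i=\bar V$ and
$\sum_i\omega_iy_i=\sum_i\omega_iy_i^2=Q\le1/4$. Thus $p_i=\omega_i(1-y_i)/(1-Q)$
satisfies the constraints. Together with \eqref{dual} at $\lambda=S^{-1}\bar V$, this
gives
\[
\sum_i\omega_i\log(1+y_i)\ \le\ \frac l{2n}\ \le\ \log(1-Q)-\sum_i\omega_i\log(1-y_i).
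\]
Now $\log(1-Q)\le-Q$, and $|\log(1+y)-y+y^2/2|\le\eta y^2$ for $|y|\le\eta$. So the
left side is at least $Q/2-\eta Q$ and the right side is at most $Q/2+\eta Q$. \done

By part (i), at any fixed or random $\theta$,
\begin{equation}\label{quadratic}
\bar V=O_p(n^{-1/2}),\ \ S\pto\Sigma,\ \ \max_i\|\hat V_i\|=o_p(\sqrt n)
\quad\Longrightarrow\quad l=n\bar V^T\Sigma^{-1}\bar V+o_p(1).
\end{equation}

\begin{lemma}\label{truth}
Under {\bf A1} and {\bf A2},
\[
\sqrt n\,\bar V(\theta_0)=\Sigma^{1/2}T_n+o_p(1),\qquad S(\theta_0)\pto\Sigma,\qquad
\max_i\|\hat V_i(\theta_0)\|=o_p(\sqrt n).
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\psi(x_1,\dots,x_k)=H(x_1,\dots,x_k;\theta_0)-k^{-1}\sum_jg(x_j)$. The
pseudo-values of a sample mean are its summands, so $\hat V_i(\theta_0)=g(X_i)+R_i$
with $R_i=V_i[\psi]$. Given any one argument, $\psi$ has mean zero. Hence
$\E\,\psi(X_I)^T\psi(X_{I'})=0$ unless $|I\cap I'|\ge2$, and each $I$ has at most
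$Cn^{k-2}$ such partners $I'$.

Let $v$ be a probability vector and $v(I)=\sum_{i\in I}v_i$. Using
$2v(I)v(I')\le v(I)^2+v(I')^2$ and $v(I)^2\le k\sum_{i\in I}v_i^2$, we get
\[
\E\Big\|\sum_iv_iU_i[\psi]\Big\|^2
=\binom{n-1}{k-1}^{-2}\E\Big\|\sum_Iv(I)\psi(X_I)\Big\|^2
\le\frac C{n^{k}}\sum_Iv(I)^2\le\frac{C\|v\|^2}n .
\]
By \eqref{identity} and $\|u\|\le\|v\|$, also $\E\|\sum_iv_iR_i\|^2\le C\|v\|^2/n$.
The choice $v=\omega$ gives the first claim, since $\|\omega\|^2=c_n/n$.

Taking $v$ to be a coordinate vector gives $\E\|R_i\|^2\le C/n$. So
$\sum_i\omega_i\|R_i\|^2=o_p(1)$ and $\max_i\|R_i\|=O_p(1)$, and it suffices to prove
the other two claims with $g(X_i)$ in place of $\hat V_i(\theta_0)$. The third follows
from $n\PP(\|g(X_1)\|>\varepsilon\sqrt n)\to0$. For the second, truncate at
$\|g\|\le K$. The entries of the truncated sum have variance at most
$K^4\|\omega\|^2\to0$. The rest has expected norm at most
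$\E\|g(X_1)\|^21\{\|g(X_1)\|>K\}$, which tends to zero as $K\to\infty$. \done

\noindent\textbf{PROOF OF THEOREM \ref{full}.}
The vector $T_n$ has mean zero and covariance $c_nI_r$, so $T_n=O_p(1)$. Lemma
\ref{truth} and \eqref{quadratic} give $l(\theta_0)=\|T_n\|^2+o_p(1)$. With
$Y=\Sigma^{-1/2}g(X_1)$, the Lindeberg sum of $T_n$ is at most
$c_n\E\|Y\|^21\{\sqrt n\max_i\omega_i\|Y\|>\varepsilon\}$. Under \eqref{small} this
tends to zero, so $T_n\dto N(0,cI_r)$. Both limits follow, since $c_n\to c\ge1$. \done

The last lemma carries {\bf A6}, which involves no weights, over to $\bar V$ and $S$.

\begin{lemma}\label{transfer}
Assume {\bf A1--A4} and {\bf A6}. Let $\hat\beta$ be a function of the data with
$\hat\beta\pto\beta_0$, and put $\rho=n^{-1/2}+\|\hat\beta-\beta_0\|$. Then
\[
\bar V(\hat\beta)=\bar V(\beta_0)+D(\hat\beta-\beta_0)+o_p(\rho),\qquad
S(\hat\beta)=S(\beta_0)+o_p(\sqrt n\,\rho).
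\]
\end{lemma}

\noindent\textbf{Proof.}
Let $h$ be any coordinate of
$H(\cdot\,;\alpha_0,\hat\beta)-H(\cdot\,;\alpha_0,\beta_0)-\tau(\hat\beta)$, with
$\hat\beta$ held fixed when observations are deleted. Then $|h|\le M$ for a constant
$M$, and $V_i[h]$ is the same coordinate of
$\hat V_i(\hat\beta)-\hat V_i(\beta_0)-\tau(\hat\beta)$. The pseudo-values are bounded
and $\tau(\hat\beta)=D(\hat\beta-\beta_0)+o_p(\rho)$, so it suffices to show that
\begin{equation}\label{goal}
\sum_i\omega_iV_i[h]=o_p(\rho),\qquad \sum_i\omega_i|V_i[h]|=o_p(\sqrt n\,\rho).
\end{equation}

{\em Step 1: a random subsample.} For each $n$ take a deterministic probability vector
$v$ and a number $m\ge1$, with $\max_imv_i\le1$ and $1/m=O(n^{-1/2})$. Let $\xi_i$ be
independent Bernoulli$(mv_i)$ variables, independent of the data, and put
\[
Z=m^{-k}\sum_Ih(X_I)\prod_{i\in I}\xi_i .
\]
The count $N=\sum_i\xi_i$ has mean $m$ and variance at most $m$, so $N/m\pto1$. Given
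$\xi$, the observations with $\xi_i=1$ are an i.i.d.\ sample of size $N$ from $F$, and
$Z$ is $m^{-k}\binom Nk$ times their $U$-statistic with kernel $h$.

Choose $\delta_n\to0$ with $\PP(\|\hat\beta-\beta_0\|>\delta_n)\to0$. With probability
tending to one,
\[
|Z|\le(N/m)^k\,\Delta_N(\delta_n)\,(N^{-1}+\|\hat\beta-\beta_0\|),
\]
where $\Delta_N$ is computed on the subsample. Since {\bf A6} holds for every null
sequence, $\Delta_j(\delta)\pto0$ as $j\to\infty$ and $\delta\to0$ jointly.
Conditioning on $\xi$, we get $\Delta_N(\delta_n)\pto0$. Thus $Z=o_p(\rho)$.

{\em Step 2: from probability to moments.} Let $\PP_\xi$, $\E_\xi$ and $\|\cdot\|_s$
denote probability, expectation and $L^s$ norm given the data. We claim that
\begin{equation}\label{moments}
\|Z\|_2=o_p(\rho)+O_p(1/m),\qquad \E_\xi Z=o_p(\rho).
\end{equation}
Expand $Z$ in orthogonal products:
\[
Z=\sum_{|J|\le k}z_J\prod_{j\in J}(\xi_j-mv_j),\qquad
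z_J=m^{-|J|}\sum_{I\supseteq J}h(X_I)\prod_{i\in I\setminus J}v_i .
\]
Write $Z=z_\emptyset+L+R$, where $L$ collects the terms with $|J|=1$ and $R$ those
with $|J|\ge2$, and put $b=M/m$. Since $\sum_{|J|=j}\prod_{i\in J}v_i\le1/j!$, we have
\[
|z_J|\le Mm^{-|J|},\qquad \|R\|_2^2\le M^2\sum_{j\ge2}\frac{m^{-j}}{j!}\le b^2 .
\]
The terms of $L$ are conditionally independent, centered and bounded by $b$, so
$\|L\|_4^4\le3\|L\|_2^4+b^2\|L\|_2^2\le(2\|L\|_2+b)^4$. Both $|z_\emptyset|$ and
$\|L\|_2$ are at most $\|Z\|_2$, whence $\|z_\emptyset+L\|_4\le3\|Z\|_2+b$.

By Step 1 there are numbers $\varepsilon_n\to0$ such that
$\mathcal E=\{|Z|>\varepsilon_n\rho\}$ has probability tending to zero. Then
$\PP_\xi(\mathcal E)\pto0$ by Markov's inequality. Splitting $Z$ according to
$\mathcal E$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\|Z\|_2&\le\varepsilon_n\rho+b+(3\|Z\|_2+b)\,\PP_\xi(\mathcal E)^{1/4},\\
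|\E_\xi Z|&\le\varepsilon_n\rho+\|Z\|_2\,\PP_\xi(\mathcal E)^{1/2}.
\end{align*}
The first line gives $\|Z\|_2\le2\varepsilon_n\rho+3b$ with probability tending to
one. Since $b\le C\rho$, the second line completes the proof of \eqref{moments}.

{\em Step 3: two choices of subsample.} First take $v=(1-s)u+s\omega$ for a fixed
$s\in[0,1]$, and $m=1/\max_i\omega_i$. This is allowed because
$1/n\le\max_i\omega_i\le(c_n/n)^{1/2}$. Then
\[
\E_\xi Z=\sum_Ih(X_I)\prod_{i\in I}\Big(\frac{1-s}n+s\omega_i\Big)
=\sum_{j=0}^k\gamma_j\,s^j(1-s)^{k-j},
\]
where
\[
\gamma_0=n^{-k}\binom nkW[h],\qquad
\gamma_1=n^{1-k}\binom{n-1}{k-1}\sum_i\omega_iU_i[h].
\]
Each $\gamma_j$ is a fixed linear combination of the values of this polynomial at
$s=0,1/k,\dots,1$, and these are $o_p(\rho)$ by \eqref{moments}. So $W[h]$ and
$\sum_i\omega_iU_i[h]$ are $o_p(\rho)$, and \eqref{identity} gives the first half of
\eqref{goal}.

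Next take $v=u$ and $m=n/2$. Then $z_{\{i\}}=2n^{-k}\binom{n-1}{k-1}U_i[h]$, and
$\frac14\sum_iz_{\{i\}}^2\le\|Z\|_2^2=o_p(\rho^2)$ by \eqref{moments}. By
\eqref{identity},
\[
\sum_iV_i[h]^2\le\kappa^2\sum_iU_i[h]^2=o_p(n^2\rho^2).
\]
Since $\|\omega\|^2=c_n/n$, the Cauchy--Schwarz inequality gives the second half of
\eqref{goal}. \done

\noindent\textbf{PROOF OF THEOREM \ref{profile}.}
Let $t=O_p(1)$ be a function of the data. Then $\beta_0+t/\sqrt n$ lies in the
parameter set with probability tending to one, and we replace $t$ by $0$ when it does
not. The pseudo-values are bounded, so Lemmas \ref{truth} and \ref{transfer} and
\eqref{quadratic} give
\begin{equation}\label{local}
l(\alpha_0,\beta_0+t/\sqrt n)=\|T_n+\Sigma^{-1/2}Dt\|^2+o_p(1).
\end{equation}
The minimum of $\|T_n+\Sigma^{-1/2}Dt\|^2$ over $t\in\mathbb R^q$ is $\|BT_n\|^2$. It
is attained at a fixed linear function of $T_n$, which is $O_p(1)$. Hence
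\[
l(\alpha_0)\le\|BT_n\|^2+o_p(1)=O_p(1).
\]
Lemma \ref{sandwich}(ii) now gives $\bar V(\tilde\beta)=O_p(n^{-1/2})$. Put
$\tilde t=\sqrt n(\tilde\beta-\beta_0)$. By {\bf A5} and Lemma \ref{transfer},
$D\tilde t=O_p(1)+o_p(1+\|\tilde t\|)$, and so $\tilde t=O_p(1)$ because $D$ has rank
$q$. Thus \eqref{local} applies to $\tilde t$ and yields
$l(\alpha_0)\ge\|BT_n\|^2+o_p(1)$. This proves the expansion. Under \eqref{small},
$BT_n\dto N(0,cI_p)$, and both limits follow. \done

\noindent\textbf{PROOF OF THEOREM \ref{necessary}.}
Take $B=I_r$ and $p=r$ if there is no nuisance parameter. By the expansions already
proved, $\|BT_n\|^2\dto c\chi_p^2$. The vector $B\Sigma^{-1/2}g(X_1)$ is bounded and
centered, with covariance $I_p$. Its cumulant generating function $\Lambda$ therefore
satisfies
\[
0\le\Lambda(z)\le C\min(\|z\|,\|z\|^2),\qquad
\big|\Lambda(z)-\tfrac12\|z\|^2\big|\le C\|z\|^3 .
\]
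Arrange the numbers $\sqrt n\,\omega_{ni}$ as $a_{n1}\ge a_{n2}\ge\cdots$, with
$a_{ni}=0$ for $i>n$. Then $a_{ni}^3\le Ci^{-3/2}$. If \eqref{small} fails, pass to a
subsequence along which $a_{ni}\to a_i$ for every $i$, with $a_1>0$. Note that
$\sum_ia_i^2\le c$. By dominated convergence,
\[
\log\E e^{z^TBT_n}=\sum_i\Lambda(a_{ni}z)\ \longrightarrow\
\frac{\|z\|^2}2\Big(c-\sum_ia_i^2\Big)+\sum_i\Lambda(a_iz).
\]
The last sum is at most $C\|z\|^2\sum_i\min(a_i/\|z\|,a_i^2)$, which is $o(\|z\|^2)$
as $\|z\|\to\infty$.

Now average $e^{z^TBT_n}$ over the sphere $\|z\|=t$. The average is a continuous
function of $\|BT_n\|$ alone. It is uniformly integrable, because
$\E e^{2z^TBT_n}\le e^{Ct^2}$. Its expectation therefore tends to the value for a
$N(0,cI_p)$ vector, namely $e^{ct^2/2}$. By the last display and bounded convergence,
the same limit equals $\exp\{(c-\sum_ia_i^2)t^2/2+o(t^2)\}$. Letting $t\to\infty$
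gives $\sum_ia_i^2=0$, which contradicts $a_1>0$. \done

\end{document}
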